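# On the exact order of the Modified Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact order $\rho_m$ of the iteration function of the Modified Newton method, in which one derivative serves for $m$ steps, at a simple zero of a non-affine real analytic system with $n$ unknowns. Put $d=\rho_1$. We prove that either $\rho_m-\sigma m$ is eventually periodic for a rational $\sigma\ge d-1$ with denominator at most $n$, or $\rho_m$ grows at least like $d^{m/n}$. Accordingly, if the derivative is never updated, the convergence is only linear from almost every nearby point, or has R-order at least $d^{1/n}$ from every nearby point. Both alternatives are sharp for all $n,d\ge2$. For $n=2$ this R-order is almost everywhere constant, and its possible values are exactly $1,\sqrt2,\sqrt3,\sqrt4,\dots$ and $\infty$.

**AMS Subject Classification (2020).** 65H10; 37P20; 11B37

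**Keywords.** modified Newton method; simplified Newton method; exact order; efficiency index

## 1 Introduction

We consider a real analytic mapping $F$ from a neighbourhood of $p\in\mathbb R^n$ into $\mathbb R^n$, with $F(p)=0$ and $F'(p)$ invertible. Throughout, $F$ is not affine. Define

$$T_0(x)=x,\qquad T_{m+1}(x)=T_m(x)-F'(x)^{-1}F(T_m(x)).\tag{1.1}$$

The Modified Newton method with $m$ steps has the iteration function $T_m$, and $m=1$ gives Newton's method. The *exact order* $\rho_m$ is the largest $\rho$ such that $\|T_m(x)-p\|=O(\|x-p\|^\rho)$, with $\rho_m=\infty$ if $T_m\equiv p$. It describes one cycle of the method; particular sequences of cycles may converge faster. We write $d=\rho_1$.

For fixed $x$, the sequence $\{T_m(x)\}_m$ is the *simplified Newton method*, which never updates the derivative. Its R-order is $\liminf_m\big|\log\|T_m(x)-p\|\big|^{1/m}$ (see [12,14]).

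The bound $\rho_m\ge m+1$ goes back to Traub [17] and Shamanskii [16]. The term of degree $m+1$ in the error is known [1,9], and the value $m+1$ has been used to choose the most efficient $m$ [1,3]. For recent work on reusing derivatives in optimization, see [5].

Măruşter [11] obtained order at least $m+1$ in Hilbert spaces, on a ball whose radius does not depend on $m$. Inserting $m+1$ into Ostrowski's efficiency index, he found a threshold for $m$ beyond which Newton's method is more efficient. This suggests two questions. How fast can the exact order of a given equation grow with $m$? Does the threshold survive when the exact order is used? We know of no earlier answer for the systems in which the leading error term vanishes.

The closest results concern the iterates of a dominant superattracting germ of $\mathbb C^2$. Their orders of vanishing grow at a rate which is a quadratic integer (Favre and Jonsson [6]) and eventually satisfy a linear recurrence (Gignac and Ruggiero [7]). These results do not apply to (1.1), where the iterated map depends on the starting point and is in general not superattracting.

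In this paper we show that $\rho_m$ grows either linearly, with a rational slope and an eventually periodic remainder, or at least like $d^{m/n}$ (Theorem 3.1). This gives a zero–one law for superlinear convergence of the simplified Newton method (Corollary 3.2). For $n\ge2$ we find all possible slopes and show that the rate $d^{1/n}$ is attained (Theorems 4.1 and 4.2). For $n=2$ we find all exponential rates (Theorem 4.3); for $n\ge3$ we determine only the smallest one. The threshold survives precisely in the linear case (Corollary 4.4).

The proof of Theorem 3.1 uses two known ideas. One is the argument behind Perron's theorem on difference equations [13], here over a non-archimedean field (compare [8]). The other is the application of the Skolem–Mahler–Lech theorem to finite jets, as in Arnold [2].

## 2 Preliminaries

Multiplying $F$ on the left by an invertible matrix does not change (1.1). We may therefore assume that $p=0$ and $F(x)=x-N(x)$, with $N(x)=O(\|x\|^2)$. With $J=N'(x)$ and $y_m=T_m(x)$, the method becomes

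$$(I-J)y_{m+1}=N(y_m)-Jy_m,\tag{2.1}$$

that is,

$$y_{m+1}=My_m+e_m,\qquad M=-(I-J)^{-1}J,\qquad e_m=(I-J)^{-1}N(y_m).\tag{2.2}$$

By Euler's identity, $N(x)-Jx$ and $N(x)$ vanish to the same order, so the lowest homogeneous part $N_d$ of $N$ has degree $d$. From (2.1) we get $\rho_{m+1}\ge\rho_m+d-1$ and the usual error equation

$$T_m(x)=\tfrac{d-1}{d}\big(-N_d'(x)\big)^m x+O\big(\|x\|^{m(d-1)+2}\big),\qquad m\ge1 .$$

Thus $\rho_m=m(d-1)+1$ for all $m$ if and only if $N_d'(x)^nx\not\equiv0$. This always holds for $n=1$.

We use the maximum norm. Fix $r>0$ such that $N$ is holomorphic, with $\|N'\|\le1/5$, on the complex ball $\|x\|<r$, and let $B$ be the set of real points of this ball. By (2.1), $\|y_{m+1}\|\le\|y_m\|/2$. Hence all the $T_m$ are holomorphic and bounded by $r$ on the same ball, and the Schwarz lemma gives

$$\|T_m(x)\|\le r\,(\|x\|/r)^{\rho_m},\qquad x\in B.\tag{2.3}$$

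When all $\rho_m$ are finite, let $c_m$ be the homogeneous part of degree $\rho_m$ of $T_m$. We call $h\in\mathbb R^n$ *generic* if $c_m(h)\ne0$ for all $m$. Almost every $h$ is generic.

**Lemma 2.1.** *Suppose that all $\rho_m$ are finite and that $\limsup\|c_m(h)\|^{1/\rho_m}>0$ for almost every $h$. Then $\limsup\|T_m(x)\|^{1/\rho_m}>0$ for almost every $x\in B$.*

*Proof.* Let $0<a<1$. There is a constant $C_a$ such that every holomorphic $\varphi$ on the unit disc, with $|\varphi|\le1$ and $\varphi(0)\ne0$, satisfies

$$\int_{-a}^a\log\frac1{|\varphi(t)|}\,dt\le C_a\log\frac1{|\varphi(0)|}.\tag{2.4}$$

Indeed, by Blaschke factorization it suffices to treat functions without zeros and single Blaschke factors. If $\varphi$ has no zero in $|t|<(1+a)/2$, then (2.4) follows from Harnack's inequality. For Blaschke factors with a zero in that disc, the integral is uniformly bounded and $|\varphi(0)|\le(1+a)/2$.

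Now take a generic $h$ satisfying the hypothesis, scaled so that $\|h\|=r$. Let $\varphi_m(t)$ be a coordinate of $T_m(th)/(rt^{\rho_m})$ with $|\varphi_m(0)|=\|c_m(h)\|/r$. The Schwarz lemma gives $|\varphi_m|\le1$. By (2.4) and Fatou's lemma,

$$\liminf_m\rho_m^{-1}\log(1/|\varphi_m(t)|)<\infty$$

for almost every $t\in(-1,1)$. The conclusion therefore holds almost everywhere on almost every line through $0$, and so almost everywhere in $B$. □

**Lemma 2.2.** *Suppose that all $\rho_m$ are finite and that, for some integers $l\ge1$, $D\ge2$ and almost every $h$,*

$$\rho_{m+l}=D\rho_m+O(1),\qquad\log\|c_{m+l}(h)\|=D\log\|c_m(h)\|+O(1)\qquad(m\to\infty).$$

*Then $\rho_m\asymp D^{m/l}$, and the simplified Newton method has R-order exactly $D^{1/l}$ for almost every $x\in B$.*

*Proof.* Both sequences are $O(D^{m/l})$. For a suitable $C$ we have $\rho_{m+l}-C\ge D(\rho_m-C)$. Since $\rho_m\to\infty$, it follows that $\rho_m\asymp D^{m/l}$. Hence $\log\|c_m(h)\|=O(\rho_m)$. Lemma 2.1 bounds the R-order from above, and (2.3) bounds it from below. □

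Let $K=\mathbb C((t^{1/n!}))$ be the field of formal Laurent series in $t^{1/n!}$. The *order* $\nu(a)$ of $a\in K$ is the least exponent occurring in $a$, with $\nu(0)=\infty$. The order of a vector is the least order of its coordinates. We write $a\simeq b$ if $a$ and $b$ have the same nonzero leading term. We need three classical facts.

1. (Newton–Puiseux.) A polynomial of degree $n$ over $\mathbb C((t))$ splits over $K$. The orders of its nonzero roots have denominators at most $n$.
2. (Skolem–Mahler–Lech [10].) For a complex linear recurrence sequence $\{u_m\}$, the set of $m$ with $u_m=0$ is eventually periodic.
3. If such a sequence is not eventually zero, then $\limsup|u_m|^{1/m}>0$. Indeed, its generating function is rational and is not a polynomial, so it has a pole.

## 3 Exact order and superlinear convergence

**Theorem 3.1.** *Let $F$ be real analytic and not affine near a zero $p\in\mathbb R^n$ at which $F'(p)$ is invertible. Then exactly one of the following holds.*

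*(L) All $\rho_m$ are finite, and $\rho_m-\sigma m$ is eventually periodic for some rational $\sigma\ge d-1$ with denominator at most $n$.*

*(E) There is $c>0$ such that $\rho_m\ge c\,d^{m/n}$ for all $m$.*

*In case (L), for every generic $h$, the slope $\sigma$ is the order of an eigenvalue of $N'(th)$, and $\limsup\|c_m(h)\|^{1/m}>0$. In case (E), either some $T_m$ is constant or $\det N'(x)\equiv0$.*

*Proof.* The two cases exclude each other. If some $T_m$ vanishes identically, so do all later ones, and (E) holds. Suppose then that all $\rho_m$ are finite. Fix a generic $h$, put $x=th$, and regard (2.2) as a recurrence in $K^n$. Then $\nu(y_m)=\rho_m$ and $\nu(e_m)\ge d\rho_m$. The eigenvalues of $M$ are $-\lambda/(1-\lambda)$, where $\lambda$ runs over the eigenvalues of $J$. As $\nu(\lambda)>0$, both matrices have the same orders of eigenvalues.

*Step 1: an adapted basis.* Write $K^n=\bigoplus_\tau V_\tau$, where $V_\tau$ is the sum of the generalized eigenspaces of $M$ for the eigenvalues of order $\tau$. The index $\tau=\infty$ corresponds to the eigenvalue $0$. Denote the components of $y$ by $y^\tau$, and fix a positive integer $S$ larger than all the finite $\tau$.

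Rescale a Jordan basis so that the blocks of $M$ become $\lambda(I+E)$ for an eigenvalue $\lambda\ne0$, and $t^SE$ for the eigenvalue $0$, where $E$ is the shift matrix. Let $w(y)$ be the least order of the coordinates of $y$ in this basis. Then $w(y)=\min_\tau w(y^\tau)$, and there is a constant $C$ with $|w(y)-\nu(y)|\le C$ for all $y\ne0$. Moreover,

$$w(My)=w(y)+\tau\ \text{ on }V_\tau\ (\tau<\infty),\qquad w(My)\ge w(y)+S\ \text{ on }V_\infty.\tag{3.1}$$

Put $\omega_m=w(y_m)$ and $\varepsilon_m=w(e_m)-\omega_m$. Then $\varepsilon_m\ge(d-1)\rho_m-2C\to\infty$. From now on $m$ is so large that $\varepsilon_m\ge S$.

*Step 2: the dominant component stabilizes.* Let $\tau_m$ be the least $\tau$ with $w(y_m^\tau)=\omega_m$. If $\tau_m<\infty$, then (2.2) and (3.1) give

$$w(y_{m+1}^{\tau_m})=\omega_m+\tau_m,\qquad w(y_{m+1}^\tau)>\omega_m+\tau_m\quad(\tau>\tau_m).\tag{3.2}$$

Hence $\tau_{m+1}\le\tau_m$, which is also true when $\tau_m=\infty$. So $\tau_m$ has a constant value $\sigma$ for large $m$.

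*Step 3: the case $\sigma=\infty$.* Since $M^n=0$ on $V_\infty$,

$$y_{m+n}^\infty=\sum_{j=0}^{n-1}M^{n-1-j}e_{m+j}^\infty .$$

For large $m$ it follows that $\omega_{m+n}=w(y_{m+n}^\infty)\ge d\rho_m-C$. Therefore $\rho_{m+n}-2C\ge d(\rho_m-2C)$. As $\rho_m\to\infty$, this proves (E). In this case $V_\infty\neq0$, so $\det N'(th)=0$ in $K$.

*Step 4: the case $\sigma<\infty$.* By (3.2), $\omega_{m+1}=\omega_m+\sigma$ for large $m$. Fix $\tau\ne\sigma$ and put $\delta_m=w(y_m^\tau)-\omega_m\ge0$. From $y_{m+1}^\tau=My_m^\tau+e_m^\tau$ and (3.1) we obtain

$$\begin{aligned}
\delta_{m+1}&\ge\min\{\delta_m+\min(\tau,S)-\sigma,\ \varepsilon_m-\sigma\}&&\text{if }\tau>\sigma,\\
\delta_m&\ge\min\{\delta_{m+1}+\sigma-\tau,\ \varepsilon_m-\tau\}&&\text{if }\tau<\sigma.
\end{aligned}$$

Either inequality excludes a finite value of $\liminf\delta_m$. Thus $\delta_m\to\infty$.

Consider the finite-dimensional complex vector space

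$$W=\{y:w(y)\ge0\}\big/\{y:w(y)>2C\}.$$

The formula $Uy=t^{-\sigma}My^\sigma$ defines a linear map of $W$. Put $\hat y_m=t^{-\omega_m}y_m$. Since $\varepsilon_m\to\infty$, and $\delta_m\to\infty$ for each $\tau\ne\sigma$, we have

$$\hat y_{m+1}=U\hat y_m\quad\text{in }W$$

for all large $m$.

If $w(y)>2C$, then $\nu(y)>C$. So, for $|\gamma|\le C$, the coefficient of $t^\gamma$ in any one of the original coordinates is a linear form on $W$. Evaluating these finitely many forms at $\hat y_m$ gives linear recurrence sequences. The number $\rho_m-\omega_m=\nu(\hat y_m)$ lies in $[-C,C]$, and it is the least $\gamma$ for which one of these sequences is nonzero at $m$. By Fact 2 it is eventually periodic, and hence so is $\rho_m-\sigma m$. Fact 1 bounds the denominator of $\sigma$, and $\rho_{m+1}\ge\rho_m+d-1$ gives $\sigma\ge d-1$. This proves (L).

Along an arithmetic progression on which $\rho_m-\omega_m$ is constant, the coordinates of the nonzero vectors $c_m(h)$ are linear recurrence sequences. Fact 3 gives $\limsup\|c_m(h)\|^{1/m}>0$.

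Finally, (L) and (E) do not refer to $h$, so the same case occurs for every generic $h$. If it is that of Step 3, then $\det N'$ vanishes on almost every line through $0$, and hence identically. □

Combining the theorem with (2.3) and Lemma 2.1, we obtain

**Corollary 3.2.** *In case (L), for almost every $x\in B$,*

$$0<\limsup_m\|T_m(x)\|^{1/m}\le(\|x\|/r)^\sigma .$$

*In case (E), the simplified Newton method has R-order at least $d^{1/n}$ for every $x\in B$. In particular, if it converges R-superlinearly from a subset of $B$ of positive measure, then it has R-order at least $d^{1/n}\ge 2^{1/n}$ from every point of $B$.*

**Remark 3.1.** Theorem 3.1 has no counterpart in infinite-dimensional Hilbert spaces. Let $D_0=0$, and let $D_1,D_2,\dots$ be positive integers with $D_{i+j}\ge D_i+D_j$. For $|\lambda|<1$, let $A=A(\lambda)$ be the weighted shift $Af_i=\lambda^{D_i-D_{i-1}}f_{i+1}$, where $\{f_i\}_{i\ge1}$ is the standard basis of $\ell^2$. The mapping $F(\lambda,u)=(\lambda,u-Au)$ is analytic near the origin of $\mathbb R\times\ell^2$, and (2.1) gives

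$$T_m(\lambda,u)=\big(0,\ (-1)^m(I-A)^{-m}A^{m-1}\lambda A'(\lambda)u\big).$$

The operator $A^{m-1}\lambda A'(\lambda)$ sends $f_i$ to $(D_i-D_{i-1})\lambda^{D_{i+m-1}-D_{i-1}}f_{i+m}$. The least exponent is $D_m$, so $\rho_m=D_m+1$. In this way one obtains $\rho_m=m^2+1$, or $\rho_m=\lfloor m\sqrt2\rfloor+1$.

## 4 Attainable orders and efficiency

**Theorem 4.1.** *Let $n,d\ge2$. Every rational $\sigma\ge d-1$ with denominator at most $n$ is the slope in (L) of a polynomial system with $n$ unknowns and $\rho_1=d$.*

*Proof.* Write $\sigma=a/q$ with $2\le q\le n$. Appending equations $x_i=0$ does not change the orders, so we may assume $n=q$. Choose $d_1=\dots=d_{q-1}=d$ and $d_q\ge d$ with $\sum(d_i-1)=a$. Put $N_i(x)=x_{i+1}^{d_i}$, with indices modulo $q$. Then $J^q$ is the identity times a nonzero monomial of degree $a$. Hence $\det J\not\equiv0$, and for almost every $h$ all eigenvalues of $N'(th)$ have order $\sigma$.

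By Theorem 3.1, it remains to show that no $T_m$ vanishes identically. Take $x=(t,\dots,t)$ with $0<t<r$. If $\|z\|\le t$, the $i$-th coordinate of $N(z)-Jz$ is $z_{i+1}(z_{i+1}^{d_i-1}-d_it^{d_i-1})$, and the second factor is negative. Also, $(I-J)^{-1}=I+J+\cdots$ with $J\ge0$ entrywise. By (2.1) and induction, all coordinates of $(-1)^my_m$ are positive. □

**Theorem 4.2.** *For all $n,d\ge2$ there is a real analytic system with $n$ unknowns for which $\rho_1=d$, all $\rho_m$ are finite, and*

$$\rho_{m+n}=d\rho_m+(2d-1)(n-1)+1,\qquad m\ge n .$$

*For this system the simplified Newton method has R-order exactly $d^{1/n}$ for almost every $x\in B$.*

*Proof.* *Step 1: the system.* Identify $\mathbb R^n$ with the polynomials $x(z)$ of degree less than $n$. A star will denote the coefficient of degree $n-1$. For small $x$, let $s=s(x)$ be the small solution of $x(s)=s$. It is analytic in $x$, and $s=x(0)(1+O(\|x\|))$. Write

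$$x(z)=s+\sum_{j=1}^{n-1}b_j(z-s)^j,\qquad b_j=O(\|x\|),$$

and define

$$N(x)(z)=\frac{s^dz}{d}-\frac{s^{d+1}}{d+1}+s^{d-1}\sum_{j=1}^{n-2}b_j(z-s)^{j+1}.\tag{4.1}$$

Then $N$ vanishes to order exactly $d$. The sum in (4.1) equals

$$(z-s)\big[x(z)-s-x^*(z-s)^{n-1}\big].\tag{4.2}$$

Adding a multiple of $(z-s)^j$ to $x$, with $j\ge1$, changes only $b_j$. Therefore

$$J(z-s)^j=s^{d-1}(z-s)^{j+1}\quad(1\le j\le n-2),\qquad J(z-s)^{n-1}=0 .$$

In the direction of the constant polynomial $1$, the derivatives of $s$ and $b_j$ are $1/(1-b_1)$ and $(j+1)b_{j+1}/(1-b_1)$. Hence

$$\begin{aligned}(1-b_1)\,J1={}&s^{d-1}(z-s)-\sum_{j=1}^{n-2}(j+1)s^{d-1}b_j(z-s)^j\\&+\sum_{j=1}^{n-2}\big[(d-1)s^{d-2}b_j+(j+1)s^{d-1}b_{j+1}\big](z-s)^{j+1}.\end{aligned}$$

So $J$ is strictly triangular in the basis $(z-s)^j$, and $M^n=0$.

*Step 2: leading terms.* Put $x=th$ with $h(0)\ne0$, so that $s\simeq h(0)t$. Substitute $z=s\zeta$, with this same $s$, in all polynomials. For polynomials and matrices, $O(t)$ will refer to the basis of powers of $\zeta$. Let $Z$ send $(\zeta-1)^j$ to $(\zeta-1)^{j+1}$ for $j<n-1$, and $(\zeta-1)^{n-1}$ to $0$. Step 1 gives

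$$J=s^d(Z+O(t)),\qquad M=-s^d(Z+O(t)),\qquad(I-J)^{-1}=I+O(t).$$

Write $y_m=s^{\mu_m}(Y_m(\zeta)+O(t))$ with a real polynomial $Y_m\ne0$, and put $\mu_m=\infty$ if $y_m=0$. Set $\alpha=d/(d+1)$ and $\beta=(d-1)/d$. We have

$$x=s(1+O(t)),\qquad N(x)=s^{d+1}\Big(\frac\zeta d-\frac1{d+1}+O(t)\Big).$$

By (2.1), $\mu_1=d+1$ and $Y_1=\alpha-\beta\zeta$.

Suppose that $2\le\mu_m<\infty$. Then $s(y_m)=s^{\mu_m}(Y_m(0)+O(t))$ and $z-s(y_m)=s(\zeta+O(t))$. Applying (4.1) and (4.2) to $y_m$, we find

$$e_m=s^{d\mu_m+1}\Big(Y_m(0)^{d-1}\zeta\big[Y_m(\zeta)-\beta Y_m(0)-Y_m^*\zeta^{n-1}\big]+O(t)\Big).\tag{4.3}$$

Since $d\mu_m+1>\mu_m+d$, it follows that $y_{m+1}=s^{\mu_m+d}(-ZY_m+O(t))$. Thus $\mu_{m+1}\ge\mu_m+d$ for all $m\ge1$, and

$$Y_m=(1-\zeta)^{m-1}(\alpha-\beta\zeta)\quad(1\le m<n),\qquad Y_n=(\alpha-\beta)(1-\zeta)^{n-1}.$$

*Step 3: the recurrence.* As $M^n=0$, we have $y_{m+n}=\sum_{j=0}^{n-1}M^{n-1-j}e_{m+j}$. For $m\ge1$, the $j$-th term is divisible by $s$ to the power

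$$d\mu_m+d(n-1)+1+jd(d-1).$$

Also, $(-Z)^{n-1}Y=Y(1)(1-\zeta)^{n-1}$ for every $Y$. Put

$$\Lambda(Y)=Y(0)^{d-1}\big[Y(1)-\beta Y(0)-Y^*\big].$$

By (4.3), whenever $\Lambda(Y_m)\ne0$, the term $j=0$ dominates and

$$\mu_{m+n}=d\mu_m+d(n-1)+1,\qquad Y_{m+n}=\Lambda(Y_m)(1-\zeta)^{n-1}.\tag{4.4}$$

For $1\le m<n$ we have $Y_m(0)=\alpha$, and the bracket in $\Lambda(Y_m)$ equals

- $\alpha(1-\beta)$ if $m=1=n-1$;
- $\alpha-\beta-\alpha\beta=(1+d-d^2)/(d^2+d)$ if $m=1<n-1$;
- $-\alpha\beta$ if $1<m<n-1$;
- $-\alpha\beta\pm\beta$ if $1<m=n-1$.

None of these is zero. Moreover, $\Lambda(\gamma(1-\zeta)^{n-1})=\kappa\gamma^d$, where $\kappa=(-1)^n-\beta\ne0$. By induction, (4.4) holds for every $m\ge1$. For $m\ge n$ we get $Y_m=\gamma_m(1-\zeta)^{n-1}$, with $\gamma_m\ne0$ and $\gamma_{m+n}=\kappa\gamma_m^d$.

We return to the variable $z$. For $m\ge n$, the coefficient of $z^j$ in $y_m$ has order $\mu_m-j$. Hence

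$$\rho_m=\mu_m-n+1,\qquad\|c_m(h)\|=|\gamma_m|\,|h(0)|^{\rho_m}.$$

The recurrence for $\rho_m$ follows from (4.4), and the R-order from Lemma 2.2. □

For two unknowns, case (E) can be described completely.

**Theorem 4.3.** *Let $n=2$, suppose that (E) holds, and suppose that no $T_m$ is constant. Then there are integers $D\ge2$ and $b$ such that $\rho_{m+2}=D\rho_m+b$ for large $m$, and the simplified Newton method has R-order exactly $\sqrt D$ for almost every $x\in B$.*

*Consequently, at a simple zero of any real analytic system with two unknowns, the R-order is almost everywhere constant on $B$. The values that occur are exactly $\sqrt D$, for $D=1,2,3,\dots$, and $\infty$. The last value occurs only when some $T_m$ is constant.*

*Proof.* By Theorem 3.1, $\det J\equiv0$. We verify the hypotheses of Lemma 2.2 in two cases.

*Case 1: $\operatorname{tr}J\not\equiv0$.* For almost every $h$, the matrix $M$ at $x=th$ has eigenvalues $0$ and $\lambda\ne0$ in $K$. Write $y_m=\xi_mf_0+\eta_mf_1$ in a corresponding eigenbasis. The proof of Theorem 3.1 shows that $\tau_m=\infty$ for large $m$, that is, $\nu(\eta_m)>\nu(\xi_m)$.

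In these coordinates (2.2) reads $(\xi_{m+1},\eta_{m+1})=(g_1,g_2)(\xi_m,\eta_m)$. Here $g_1,g_2$ are power series over $K$, convergent near $0$ in the $t$-adic metric, with linear parts $0$ and $\lambda\eta$. By the inverse function theorem over complete valued fields [15, Part II, Chapter II], $(\xi,g_2)$ are local analytic coordinates. So

$$g_1=G(\xi)+g_2H(\xi,g_2),$$

with convergent series $G=O(\xi^2)$ and $H$, where $H(0,0)=0$. For large $m$ this gives

$$\xi_{m+1}=G(\xi_m)+\eta_{m+1}H(\xi_m,\eta_{m+1}).$$

The last term has larger order than $\xi_{m+1}\ne0$. Thus $G\ne0$. If $G_k\xi^k$ is its lowest term, then $k\ge2$ and $\xi_{m+1}\simeq G_k\xi_m^k$ for large $m$.

The second coordinate of (2.2) now gives $\nu(\eta_m)\ge2\nu(\xi_m)-O(1)$, so $y_m\simeq\xi_mf_0$ for large $m$. Hence $\rho_{m+1}-k\rho_m$ and $\log\|c_{m+1}(h)\|-k\log\|c_m(h)\|$ are eventually constant. In particular, $k=\lim\rho_{m+1}/\rho_m$ does not depend on $h$. The assertion follows with $D=k^2$.

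*Case 2: $\operatorname{tr}J\equiv0$.* Now $J^2\equiv0$, and so $N_d'(x)^2\equiv0$. Choose $f\in\mathbb R^2$ with $N_d(f)\ne0$. Since $N_d'(f)f=d\,N_d(f)$ and $N_d'(f)$ is nilpotent, the vectors $N_d(f),f$ form a basis. Use coordinates $(u,v)$ in this basis; a linear change of coordinates does not affect the hypotheses of Lemma 2.2. The curve $\psi(s)=N(0,s)$ satisfies $\psi_1=s^d+O(s^{d+1})$ and $\psi_2=O(s^{d+1})$. Thus $\theta=\psi_2'/\psi_1'$ is analytic, with $\theta(0)=0$.

Near a point where $J\ne0$, the map $N$ has rank one and its image is a smooth curve. The tangent to a level curve is $\ker J=\operatorname{im}J$, which is the tangent to the image curve at one fixed point. So the level curves are straight, a classical observation (compare [4]). Applying this at the points $(0,s)$ and using analyticity, we obtain, near the origin,

$$N(u,v)=\psi(s),\qquad\text{where }v=s+u\,\theta(s).\tag{4.5}$$

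Here $s=s(u,v)=v(1+O(u))$. If $\psi_2\equiv0$, then $N=(\psi_1(v),0)$ and $T_2\equiv0$, which is excluded. So $\psi_2=as^k+\cdots$ with $a\ne0$ and $k>d$.

Put $x=(u,v)=th$ with $h_2\ne0$. Let $s_m=s(y_m)$ and $a_m=\nu(s_m)$, so that $a_0=1$. The second coordinate of $y_m$ has the same leading term as $s_m$. By (4.5), $J=\psi'(s_0)\,\ell$, where

$$\ell(u',v')=\frac{v'-\theta(s_0)u'}{1+u\theta'(s_0)}.$$

Multiplying (2.1) by $J$ gives $Jy_{m+1}=JN(y_m)$. Therefore

$$\begin{aligned}
y_1&=\psi(s_0)+\psi'(s_0)\big(\ell\psi(s_0)-\ell x\big),\\
y_{m+2}&=\psi(s_{m+1})+\psi'(s_0)\big(\ell\psi(s_{m+1})-\ell\psi(s_m)\big).
\end{aligned}\tag{4.6}$$

Direct substitution gives

$$\ell x\simeq s_0,\qquad\ell\psi(s_0)\simeq a\big(1-\tfrac kd\big)s_0^k,\qquad\ell\psi(s_m)\simeq-\tfrac{ak}{d}s_0^{k-d}s_m^d\quad\text{if }1<a_m<\infty .$$

Hence $a_1=k$, and in both of the last two formulas $\nu(\ell\psi(s_m))=k-d+da_m$.

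We show by induction that the $a_m$ are finite and $a_{m+1}\ge a_m+k-1$. This holds for $m=0$. Assume it up to the index $m$. The two coordinates of $\psi'(s_0)\,\ell\psi(s_m)$ have orders $da_m+k-1$ and $da_m+2k-d-1$. The coordinates of $\psi(s_{m+1})$ have the larger orders $da_{m+1}$ and $ka_{m+1}$, respectively, and $\ell\psi(s_{m+1})$ has larger order than $\ell\psi(s_m)$. By (4.6), $y_{m+2}\simeq-\psi'(s_0)\,\ell\psi(s_m)$ in each coordinate. Thus

$$\nu(y_{m+2})=da_m+k-1,\qquad a_{m+2}=da_m+2k-d-1.\tag{4.7}$$

It follows that $a_2-a_1=k-1$, and that $a_{m+2}-a_{m+1}=d(a_m-a_{m-1})$ when $m\ge1$. This completes the induction.

For $m\ge2$ we conclude that $\rho_m=a_m-k+d$ and $\rho_{m+2}=d\rho_m+d(k-d)+k-1$. Moreover, $s_{m+2}\simeq(a^2k^2/d)\,s_0^{2k-d-1}s_m^d$, and $y_m\simeq(s_m/\theta(s_0),0)$. So $\log\|c_{m+2}(h)\|-d\log\|c_m(h)\|$ is constant, and Lemma 2.2 applies with $l=2$ and $D=d$.

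For the last assertions, note that in case (L) the R-order is $1$ almost everywhere, by Corollary 3.2. This value occurs by Theorem 4.1. Each $\sqrt D$ with $D\ge2$ occurs by Theorem 4.2, and $\infty$ occurs for $F(u,v)=(u-v^2,v)$. □

Table 1 lists the orders for three planar systems with $d=2$. The first row follows from the error equation. In the second row, (2.1) sends the orders $(i,j)$ of the two coordinates to $(j+1,i+2)$, starting from $(2,3)$. The third system has the form (4.5), and its orders follow from (4.7).

| $F(u,v)$ | $\rho_1$ | $\rho_2$ | $\rho_3$ | $\rho_4$ | $\rho_5$ | $\rho_6$ | $\rho_7$ | $\rho_8$ |
|---|---|---|---|---|---|---|---|---|
| $(u-v^2,\ v-u^2)$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
| $(u-v^2,\ v-u^3)$ | 2 | 4 | 5 | 7 | 8 | 10 | 11 | 13 |
| $(u-s^2,\ v-s^3)$, $s=\frac{2v}{2+3u}$ | 2 | 4 | 8 | 12 | 20 | 28 | 44 | 60 |

Table 1: Exact orders of the Modified Newton method

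We end with the threshold problem of [11]. One cycle of the method needs $n^2+mn$ scalar evaluations. Ostrowski's index, formed with the exact order, is therefore

$$I_m=\rho_m^{1/(n^2+mn)},$$

and the index of Newton's method is $I_1=d^{1/(n^2+n)}$.

**Corollary 4.4.** *Under the hypotheses of Theorem 3.1, the following are equivalent:*

*(a) $I_m<I_1$ for all large $m$;*

*(b) case (L) holds;*

*(c) the simplified Newton method has R-order $1$ for at least one starting point in $B$.*

*If these conditions fail, then $I_m>I_1$ for all large $m$.*

*Proof.* In case (L) we have $I_m\to1<I_1$, and (c) holds by Corollary 3.2. In case (E) we have $\liminf I_m\ge d^{1/n^2}>I_1$, and the same corollary excludes (c). □
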